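\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\FW}{\mathrm{FWER}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bP}{\overline{\Phi}}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\Cn}{\mathcal C_n(\rho)}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{When equicorrelation bounds the FWER for correlated normal distribution: a sharp threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far a bound on the family wise error rate (FWER) for equicorrelated normal statistics extends to all correlation matrices with the same average correlation $\rho$. We consider $n$ one-sided tests with a common cut-off $c$, where $\rho\in(0,1)$ is fixed and $n$ is large. The answer changes at
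\[
c=\frac{\sqrt{2\log n}+\sqrt{\rho\,[\log\log n-\log(\pi(1+\sqrt\rho)^2)+o(1)]}}{\sqrt{1-\rho}}.
\]
Above this threshold the equicorrelated matrix is the unique maximizer of the FWER, and the comparison has no error term. At every cut-off below it, an explicit matrix with non-negative entries has a larger FWER. We also find the asymptotic size of the worst case. For Bonferroni's procedure at a fixed level $\alpha$ it is $1-e^{-\alpha(1-\sqrt\rho)}$. So the asymptotic bound $\alpha(1-\rho)$ of Das and Bhandari holds for all these matrices, and can be lowered to this value and no further.
\end{abstract}

\section{Introduction}

When many hypotheses are tested together, the probability of at least one false rejection (the FWER) depends on the whole correlation matrix of the test statistics. It is hard to compute in general. For equicorrelated normal statistics it is a one-dimensional integral, and much of the theory has been developed for that model.

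Das and Bhandari \cite{DB} studied the FWER of Bonferroni's level-$\alpha$ procedure as a function of the common correlation $\rho$. They obtained the asymptotic bound $\alpha(1-\rho)$ through convexity in $\rho$, and called for a correlation correction. For fixed $\alpha$ and $\rho>0$ this FWER in fact tends to zero \cite{PS,DeyB}, and asymptotically exact cut-offs are available \cite{DD}. Slepian's inequality carries such results to other matrices through their \emph{smallest} correlation \cite{DeyB}. This gives no correction if even one pair is uncorrelated.

In practice one uses the \emph{average} correlation instead. This approximation is familiar from many-to-one comparisons, where numerical work suggests that it is conservative (Dunnett \cite{Dun}, Hochberg and Tamhane \cite{HT}). Convexity arguments in its favour, in fixed dimension, go back to Iyengar and Tong \cite{IT}. For two-sided normal and gamma statistics, Royen \cite[(4.5)]{Roy} records the comparison as a hypothetical inequality and gives a condition under which it holds near the equicorrelated matrix. Averaging is safe if the FWER is concave in the correlations. However, the curvature found in \cite{DB} for large $n$ has the opposite sign, and the simulations in \cite{DB2} show the sign changing as $n$ grows. So one expects the approximation to stop being safe somewhere.

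The closest global result is due to Mulgund \cite{Mul}, who proved the weak simplex conjecture. After conditioning on a common factor, his Theorem 2.1 shows that equicorrelation is the worst case, at every cut-off, among matrices with average correlation $\rho$ and \emph{equal row sums}. If no constraint at all is imposed, the worst case is the regular simplex, whose correlation is $-1/(n-1)$ \cite{Mul2,JLTW}. Neither result covers the case in which only a positive average is prescribed.

In this work we settle that case for one-sided tests, fixed $\rho\in(0,1)$ and large $n$, apart from a window of cut-offs of width $o((\log\log n)^{-1/2})$. The competing matrices may be singular and may have negative entries. Just below the threshold, equicorrelation is beaten by a matrix in which a single statistic coincides with the common factor. Most of the proof is spent on showing that no matrix beats it earlier. For this we use the Gaussian product inequality of Milman, Nakamura and Tsuji, together with Mulgund's tilting argument.

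\section{Description of the problem}

The null hypotheses are $H_{0i}:X_i\sim N(0,1)$, $i=1,\dots,n$, and $H_{0i}$ is rejected when $X_i>c$. Under their intersection let $X\sim N_n(0,\Sigma)$, where $\Sigma=(\rho_{ij})$ is a correlation matrix. Put
\[
H(\Sigma)=P(X_i\le c\ \ \forall\, i),\qquad \FW(\Sigma)=1-H(\Sigma).
\]
If only some of the null hypotheses are true, the error rate is still at most $\FW(\Sigma)$.

Fix $\rho\in(0,1)$. Let $\Cn$ be the set of all $n\times n$ correlation matrices with $\sum_{i\ne j}\rho_{ij}=n(n-1)\rho$, and let $\Sigma_\rho$ be its equicorrelated member. We want to know when $\Sigma_\rho$ maximizes the FWER over $\Cn$.

\medskip\noindent\textbf{Notation.} The $N(0,1)$ density and c.d.f.\ are $\phi$ and $\Phi$, and $\bP=1-\Phi$. We write
\[
a=\sqrt\rho,\quad b=\sqrt{1-\rho},\quad \sigma_\lambda=\sqrt{1-\lambda^2},\quad m=\sqrt{2\log n},\quad q=\bP(c),\quad w=\frac{bc-m}{a}.
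\]
The letter $C$ denotes positive constants which depend only on $\rho$ and on the $\eps$ of Theorem \ref{main}. Terms $o(1)$ refer to $n\to\infty$. They are uniform in $\Sigma$ and in the range of $c$ under discussion. The symbols $\xi,\xi_i$ denote independent $N(0,1)$ noise variables, and $M=M_n$ is the maximum of $n$ of them. Mills' ratio gives
\begin{equation}\label{M}
n\bP(m)\to0,\qquad P(M>m+m^{-1/2})\le e^{-\sqrt m},\qquad P(M<m-m^{-1/2})\to0 .
\end{equation}

\section{Main theorem}

For real $x$ and large $n$, define
\[
c_n(x)=\frac{\sqrt{2\log n}+\sqrt{\rho\,[\log\log n-\log(\pi(1+\sqrt\rho)^2)+x]}}{\sqrt{1-\rho}} .
\]

\begin{theorem}\label{main}
Fix $\rho\in(0,1)$ and $\eps>0$. The following hold for all $n\ge n_0(\rho,\eps)$.
\begin{enumerate}
\item[(a)] If $c\ge c_n(\eps)$, then $\FW(\Sigma)<\FW(\Sigma_\rho)$ for every $\Sigma\in\Cn$ other than $\Sigma_\rho$.
\item[(b)] If $c\le c_n(-\eps)$, then $\FW(\Sigma)>\FW(\Sigma_\rho)$ for some $\Sigma\in\Cn$ of the form $\rho_{ij}=\ell_i\ell_j$ $(i\neq j)$, with all $\ell_i\in[0,1]$.
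\end{enumerate}
\end{theorem}

\noindent\textbf{Note.} The threshold has a simple meaning. Raise the factor loading of one statistic from $a$ to $1$. This removes about $q$ from the FWER. To keep the average correlation, the other loadings must fall by about $1-a$ in total, and this adds about $(1-a)q\,(c/b)\phi(w)$. The two effects balance at $c_n(0)$. Indeed, at $c=c_n(x)$ we have $\phi(w)=(1+a)e^{-x/2}/m$ and $c\sim m/b$, so that
\begin{equation}\label{balance}
(1-a)\,\frac cb\,\phi(w)\longrightarrow e^{-x/2}.
\end{equation}

\begin{corollary}
Fix $\rho,\alpha_0\in(0,1)$ and $\beta\ge0$, and use Bonferroni's procedure at level $\alpha=\alpha_0n^{-\beta}$. For large $n$, $\Sigma_\rho$ maximizes the FWER over $\Cn$ if and only if $\beta>\rho/(1-\rho)$.
\end{corollary}

\begin{proof}
The cut-off satisfies $c/m\to\sqrt{1+\beta}$ and $c\le\sqrt{1+\beta}\,m+o(1)$. Also $\sqrt{1+\beta}>1/b$ exactly when $\beta>\rho/(1-\rho)$.
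\end{proof}

\subsection{Two inequalities for $H(\Sigma)$}

Let $\phi_2(x,y;r)$ be the standard bivariate normal density with correlation $r$. Plackett's identity \cite{Pla} says that this is the $r$-derivative of the probability of $(x,\infty)\times(y,\infty)$. It also gives $0\le\partial H/\partial\rho_{ij}\le\phi_2(c,c;\rho_{ij})$. Let $g(r)$ be the probability of $(c,\infty)^2$. Integrating along a segment, and using continuity for singular matrices, we get the usual normal comparison inequality
\begin{equation}\label{slep}
H(\tilde\Sigma)-H(\Sigma)\le\sum_{i<j}\big(g(\tilde\rho_{ij})-g(\rho_{ij})\big)_+ .
\end{equation}
It contains Slepian's inequality.

The second tool is the following product inequality. It is a special case of a theorem of Milman, Nakamura and Tsuji (see also \cite{NT}), and is stated and proved in this form in \cite[Lemma 4.1]{Mul}.

\begin{quote}
Let $Y_1,\dots,Y_n$ be jointly normal, each $N(0,1)$. Let $f_i\ge0$ be bounded and log-concave, with $Ef_i(Y_i)>0$ and $E[Y_if_i(Y_i)]=0$. Then $E\prod_if_i(Y_i)\ge\prod_iEf_i(Y_i)$.
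\end{quote}

Put $u(s)=\phi(s)/\Phi(s)$. By \cite[Proposition 5.3]{Mul}, the map $s\mapsto s+u(s)$ is an increasing bijection of $\mathbb R$ onto $(0,\infty)$, and
\begin{equation}\label{Jdef}
J(s+u(s))=-\log\Phi(s)-\tfrac12u(s)^2
\end{equation}
defines a decreasing convex bijection $J$ of $(0,\infty)$ onto itself, with $J'(s+u(s))=-u(s)$. Set $J(t)=\infty$ for $t\le0$. The next lemma is the argument of \cite[Section 5]{Mul}, written for unequal thresholds.

\begin{lemma}\label{tilt}
Let $Y_i=\langle x_i,G\rangle$, where $G\sim N_d(0,I)$ and the $x_i$ are unit vectors. For all real $t_1,\dots,t_n$ and all $v\in\mathbb R^d$,
\[
P(Y_i\le t_i\ \ \forall\, i)\ge\exp\Big(-\tfrac12|v|^2-\sum_iJ(t_i+\langle x_i,v\rangle)\Big).
\]
\end{lemma}

\begin{proof}
The right side is continuous in $v$ and tends to zero at infinity. So we may assume that $v$ maximizes it and that the maximum is positive. Write $t_i+\langle x_i,v\rangle=s_i+u_i$ with $u_i=u(s_i)$. Stationarity gives $v=\sum u_ix_i$. The functions $f_i(y)=e^{u_iy}I(y\le s_i+u_i)$ satisfy the hypotheses of the product inequality, and $Ef_i(Y_i)=e^{-J(s_i+u_i)}$. Finally, shifting $G$ by $v$ gives $E\prod f_i(Y_i)=e^{|v|^2/2}P(Y_i\le t_i\ \forall\, i)$.
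\end{proof}

\subsection{A common factor for an arbitrary $\Sigma$}\label{factor}

Let $\Sigma\in\Cn$. The sum $S=\sum X_i$ has variance $\nu^2=n^2a^2+nb^2$. With $\xi$ independent of $X$, put
\[
Z=\frac{na\,S/\nu+\sqrt n\,b\,\xi}{\nu},\qquad Z_1=\frac{\sqrt n\,b\,S/\nu-na\,\xi}{\nu}.
\]
These are independent $N(0,1)$ variables. The loadings $\lambda_i=\Cov(X_i,Z)\in[-1,1]$ satisfy
\begin{equation}\label{load}
\sum_i(\lambda_i-a)=0,\qquad \Cov(X_i,Z_1)=\frac{b\lambda_i}{a\sqrt n}.
\end{equation}
We measure their spread by $V=\sum_i(\lambda_i-a)^2$.

The effect of one loading is described by a function from the equicorrelated model. Take $Z,\xi_0,M$ independent, so that $aZ+bM$ is distributed as $\max_iX_i$ under $\Sigma_\rho$. For $0\le\lambda<1$, put $X_0=\lambda Z+\sigma_\lambda\xi_0$ and
\[
\psi(\lambda)=P(aZ+bM>c\mid X_0>c).
\]
Write $s_\lambda=s_\lambda(z)=(c-\lambda z)/\sigma_\lambda$ and $s=s_a$. Conditioning on $Z$ gives
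\begin{equation}\label{int}
H(\Sigma_\rho)=\int\Phi(s)^n\phi(z)\,dz,\qquad q\,(1-\psi(\lambda))=\int\bP(s_\lambda)\Phi(s)^n\phi(z)\,dz .
\end{equation}
With $T=(c-bM)/a$ we have $q\psi(\lambda)=P(X_0>c,\ Z>T)$. So Plackett's identity gives
\begin{equation}\label{der}
q\psi'(\lambda)=E\,\phi_2(c,T;\lambda)>0,\qquad q\psi'(a)=\frac{\phi(c)}{b}\,E\,\phi\Big(\frac{bc-M}{a}\Big).
\end{equation}

\section{Proof of the main theorem}

There are four steps.
\begin{itemize}
\item \textbf{Step 1.} Part (a) holds for $c\ge Km$, where $K=K(\rho)$ is a large constant. This is Lemma \ref{far} in the appendix.
\item \textbf{Step 2.} For $c_n(\eps)\le c\le Km$, we bound $H(\Sigma)-H(\Sigma_\rho)$ below by a sum with one term for each loading, with an error proportional to $V$.
\item \textbf{Step 3.} A tangent line inequality for $\psi$ shows that the sum dominates the error.
\item \textbf{Step 4.} We construct the matrices of part (b).
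\end{itemize}

In Steps 2 and 3 we assume that $c_n(\eps)\le c\le Km$. Put $p_0=\frac12\bP(6/a)$. Fix $\eta=\eta(\rho)>0$ so small that
\begin{equation}\label{eta}
\eta<a,\qquad \sigma_{a+\eta}\ge b/2,\qquad \eta\le\frac{ab}{8K},\qquad \eta\le\frac{(1-a)p_0}{2},
\end{equation}
and that \eqref{eta2} below holds. For $\lambda\in[-1,1]$ define the truncated loading
\[
\tl=\begin{cases}0,&\lambda<a-\eta,\\ \min(\lambda,a+\eta),&\lambda\ge a-\eta.\end{cases}
\]

\subsection{Proof of step 2}

We shall prove that, for every $\Sigma\in\Cn$,
\begin{equation}\label{step2}
H(\Sigma)-H(\Sigma_\rho)\ge q\sum_i\big[\psi(\tl_i)-\psi(a)\big]-o(1)\,q\psi(a)V .
\end{equation}

For a function $f$ on $\{0\}\cup[a-\eta,a+\eta]$, let $\|f\|$ be the largest of $|f(0)|$ and the suprema of $|f|,|f'|,|f''|$ on the interval. Then
\[
|f(\tl)-f(a)-f'(a)(\lambda-a)|\le C\|f\|(\lambda-a)^2 .
\]
This is Taylor's theorem if $|\lambda-a|\le\eta$, and otherwise the left side is at most $4\|f\|$. By \eqref{load} the linear terms sum to zero, so
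\begin{equation}\label{sum}
\Big|\sum_i[f(\tl_i)-f(a)]\Big|\le C\|f\|V .
\end{equation}

\medskip\noindent\emph{Truncating the loadings.} Let $\gamma_i=0$ if $\lambda_i<a-\eta$, and $\gamma_i=\tl_i/\lambda_i$ otherwise. Put $\tilde X_i=\gamma_iX_i+\sqrt{1-\gamma_i^2}\,\xi_i$, with new independent noise. Its correlation matrix $\tilde\Sigma$ has off-diagonal entries $\gamma_i\gamma_j\rho_{ij}$. At most $V/\eta^2$ of the $\gamma_i$ differ from $1$. An entry can increase only if it is negative, and then it remains non-positive. Since $g(0)=q^2$, inequality \eqref{slep} gives
\begin{equation}\label{trunc}
H(\Sigma)\ge H(\tilde\Sigma)-Cnq^2V .
\end{equation}

\medskip\noindent\emph{Conditioning on the factor.} The variables $Y_i=(\tilde X_i-\tl_iZ)/\sigma_{\tl_i}$ are standard normal and jointly independent of $Z$. By \eqref{load}, $\Cov(Y_i,Z_1)=b\tl_i/(a\sqrt n\,\sigma_{\tl_i})$. Apply Lemma \ref{tilt} with the thresholds $s_{\tl_i}(z)$. Take $v$ to be $\sqrt n\,u(s)$ times the unit vector which represents $Z_1$. The shifted thresholds are then $t_{\tl_i}$, where
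\[
t_\lambda=s_\lambda+r_\lambda,\qquad r_\lambda=\frac{b\lambda}{a\sigma_\lambda}\,u(s).
\]
Since $t_a=s+u(s)$, the lemma and \eqref{Jdef} give
\[
P(\tilde X_i\le c\ \ \forall\, i\mid Z=z)\ge\Phi(s)^ne^{-\Delta(z)},\qquad \Delta(z)=\sum_i\big[J(t_{\tl_i})-J(t_a)\big].
\]
Integrating over $z$ and using \eqref{int}, we get
\begin{equation}\label{Q}
H(\tilde\Sigma)-H(\Sigma_\rho)\ge q\sum_i[\psi(\tl_i)-\psi(a)]+\int Q(z)\Phi(s)^n\phi(z)\,dz,
\end{equation}
where
\[
Q(z)=e^{-\Delta(z)}-1+\sum_i\big[\bP(s_{\tl_i})-\bP(s)\big].
\]
We bound the last integral in \eqref{Q} from below on two regions.

\medskip\noindent\textbf{Case 1:} $s\le m/2$ or $|z|>2c$.

Put $R=c+|z|$. On $[a-\eta,a+\eta]$, the first two $\lambda$-derivatives of $s_\lambda$ and $t_\lambda$ are at most $CR$ in absolute value. Also $t_a\ge1/(CR)$ by Lemma \ref{J}. So there is a constant $C_1\geq 1/\eta$ such that $t_\lambda\ge t_a/2$ whenever $|\lambda-a|\le1/(C_1R^2)$. For these $\lambda$, Lemma \ref{J} gives $|\partial_\lambda^2J(t_\lambda)|\le CR^4$.

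If all the $\lambda_i$ lie in this range, then $\Delta(z)\le CR^4V$ by Taylor's theorem and \eqref{load}. If not, then $C_1^2R^4V\ge1$. In both situations $e^{-\Delta(z)}-1\ge-CR^4V$. By \eqref{sum}, the remaining sum in $Q$ is at least $-CR^2V$. Hence $Q(z)\ge-CR^4V$.

For $s\le m/2$ we have $\Phi(s)^n\le\exp(-n\bP(m/2))\le e^{-\sqrt n}$. Since $c\le Km$, the integral over this region is at least
\[
-CVc^4\big(e^{-\sqrt n}+e^{-2c^2}\big)\ge-q^2V .
\]

\medskip\noindent\textbf{Case 2:} $s>m/2$ and $|z|\le2c$.

Let $|\lambda-a|\le\eta$. Here $s\le3c/b$ and $|s_\lambda-s|\le C_0\eta c$, where $C_0$ does not depend on $\eta$. Moreover $r_\lambda$ and its first two derivatives are $O(\phi(s))$. So every $y$ between $s_\lambda$ and $t_\lambda$ has $|y-s|\le2C_0\eta Km$. As $\phi(y)\le\phi(s)e^{s|y-s|}$, a sufficiently small $\eta=\eta(\rho)$ ensures that
\begin{equation}\label{eta2}
y\ge m/4,\qquad \phi(y)\le n^{1/10}\phi(s)
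\end{equation}
for all such $y$. Now consider
\[
f_z(\lambda)=J(t_\lambda)-\bP(s_\lambda)=(J-\bP)(t_\lambda)-r_\lambda\int_0^1\phi(s_\lambda+xr_\lambda)\,dx .
\]
By Lemma \ref{J} and \eqref{eta2}, $f_z$ and its first two derivatives are $O(c^4n^{1/5}\phi(s)^2)$ on $[a-\eta,a+\eta]$. Also $f_z(0)=J(c)-q=O(\phi(c)^2)$. Mills' ratio now gives $\|f_z\|\le\sqrt n\,\bP(s)^2+nq^2$ for large $n$. Since $e^{-\Delta}-1\ge-\Delta$, inequality \eqref{sum} yields
\[
Q(z)\ge-\sum_i[f_z(\tl_i)-f_z(a)]\ge-CV\big(\sqrt n\,\bP(s)^2+nq^2\big).
\]
Finally, $np(1-p)^n\le1-(1-p)^n$ for $p\in[0,1]$, and therefore
\[
\int\bP(s)^2\Phi(s)^n\phi(z)\,dz\le\frac1n\int\bP(s)\big(1-\Phi(s)^n\big)\phi(z)\,dz=\frac{q\psi(a)}n .
\]

The total error from \eqref{trunc} and the two cases is at most $CV\big(nq^2+n^{-1/2}q\psi(a)\big)$. By Lemma \ref{psi}(iii), $nq=o(\psi(a))$. This proves \eqref{step2}.

\subsection{Proof of step 3}

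We claim that, for large $n$ and all $\lambda\in[-1,1]$,
\begin{equation}\label{tan}
\Gamma(\lambda):=\psi(\tl)-\psi(a)-\psi'(a)(\lambda-a)\ \ge\ \psi(a)(\lambda-a)^2 .
\end{equation}
We use the following elementary fact. If $f''\ge f'>0$ between $x$ and $x+\delta$, and $|\delta|\le2$, then two integrations give
\begin{equation}\label{conv}
f(x+\delta)-f(x)-f'(x)\delta\ge f'(x)(e^\delta-1-\delta)\ge f'(x)\delta^2/4 .
\end{equation}

Let $\lambda_*>a$ and $A_n\to\infty$ be as in Lemma \ref{psi}. That lemma gives $\psi(a)=o(\psi'(a))$, $\psi(a)=o(1)$ and $(1-a)\psi'(a)\le e^{-\eps/2}+o(1)$. Hence each of the following bounds implies \eqref{tan} in its range.
\begin{itemize}
\item If $\lambda<a-\eta$, then $\Gamma(\lambda)\ge\eta\psi'(a)-\psi(a)$.
\item If $a-\eta\le\lambda\le\min(\lambda_*,a+\eta)$, then $\Gamma(\lambda)\ge\psi'(a)(\lambda-a)^2/4$, by Lemma \ref{psi}(i) and \eqref{conv}.
\item Suppose that $\lambda>\min(\lambda_*,a+\eta)$ and $\lambda_*\ge a+\eta/2$. Then $\tl\ge a+\eta/2$, and Lemma \ref{psi}(i) gives
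\[
\psi(\tl)-\psi(a)\ge\psi'(a)\,\frac{e^{A_n\eta/2}-1}{A_n}\ge2\psi'(a).
\]
Thus $\Gamma(\lambda)\ge\psi'(a)$.
\item Suppose that $\lambda>\lambda_*$ and $\lambda_*<a+\eta/2$, so that Lemma \ref{psi}(iv) applies. If $\lambda\le a+\eta$, then $\Gamma(\lambda)\ge p_0-\eta/(1-a)-o(1)\ge p_0/3$. If $\lambda>a+\eta$, then $\Gamma(\lambda)\ge1-e^{-\eps/2}-o(1)$.
\end{itemize}

Sum \eqref{tan} over the $\lambda_i$. By \eqref{load} and \eqref{step2},
\[
H(\Sigma)-H(\Sigma_\rho)\ge\tfrac12\,q\psi(a)V .
\]
This is positive unless $V=0$. If $V=0$, then $Y_i=(X_i-aZ)/b$ has $\Cov(Y_i,Z_1)=n^{-1/2}$ for all $i$. So $\Cov(Y)-\mathbf{1}\mathbf{1}^T/n$ is positive semidefinite. For such a vector, $P(\max_i Y_i\le s)>\Phi(s)^n$ for every real $s$ unless $\Cov(Y)=I$ (see \cite[Remark 2.3]{Mul} and \cite[Theorem 1]{Su}). Since $\Cov(Y)=I$ means $\Sigma=\Sigma_\rho$, integrating over $Z$ completes the proof of part (a).

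\subsection{Proof of step 4}\label{examples}

Let $F_k(x)$ denote the FWER of $k$ equicorrelated statistics with correlation $x^2$. Thus $\FW(\Sigma_\rho)=F_n(a)$.

For $0\le\ell<a$ we define a matrix $\Sigma^{(\ell)}$ as follows. Give the loading $\ell$ to
\[
n_\ell=\Big\lfloor\frac{(1-a)n-1}{1-\ell}\Big\rfloor
\]
statistics and the loading $1$ to the rest, and let $\rho_{ij}$ be the product of the two loadings. The loadings have sum $L\ge an+1$, so $\sum_{i\ne j}\rho_{ij}\ge L^2-L\ge n(n-1)\rho$. Now shrink all loadings by a common factor until the average correlation is $\rho$. By Slepian's inequality,
\begin{equation}\label{ex}
\FW(\Sigma^{(\ell)})\ge F_{n_\ell}(\ell).
\end{equation}
In particular $H(\Sigma^{(0)})\le\Phi(c)^k$, where $k=\lfloor(1-a)n-1\rfloor$. The constant $B=B(\rho)$ below is chosen in Case 2.

\medskip\noindent\textbf{Case 1:} $c\le m-1$.

We have $H(\Sigma_\rho)\ge P(M\le m)\,\Phi((c-bm)/a)\ge e^{-C(m^2+c^2)}$. If $c\ge0$, then $\Phi(c)^k\le\exp(-k\bP(m-1))\le\exp(-e^{m/2})$. If $c<0$, then $\Phi(c)^k\le2^{-k}e^{-kc^2/2}$. In both situations $H(\Sigma^{(0)})<H(\Sigma_\rho)$ for large $n$.

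\medskip\noindent\textbf{Case 2:} $c>m-1$ and $w\le-B$.

Put $z_0=(c-bm)/a=ac+bw$. Then $z_0\ge c/C$ and $z_0^2+m^2=c^2+w^2$, so $\bP(z_0)\le Cnq\,e^{-w^2/2}$. In the equicorrelated model the factor can be written as $Z=aX_1+b\xi$, with $\xi$ independent of $X_1$. Hence $P(Z\le z_0\mid X_1>c)\le\Phi(w)$, and
\[
\FW(\Sigma_\rho)\le\bP(z_0)+nq\,\Phi(w)\le Cnq\,e^{-w^2/2}.
\]
On the other hand, $\FW(\Sigma^{(0)})\ge1-e^{-kq}\ge\frac14(1-a)\min(1,nq)$. If $nq\le1$, this is the larger of the two once $B$ is large enough. If $nq>1$, then $c<m$, so $w<-(1-b)m/a$, while $nq\le e^m$. Then $\FW(\Sigma_\rho)\to0$, and the conclusion is the same.

\medskip\noindent\textbf{Case 3:} $w>-B$ and $c\le c_n(-\eps)$.

Take $X_n=Z$ and $X_i=\ell Z+\sigma_\ell\xi_i$ for $i<n$, where $\ell>0$ solves $(n-2)\ell^2+2\ell=n\rho$. The correlation matrix $\Sigma$ of this vector lies in $\Cn$, and
\[
\ell=a-\frac{1-a}n+O(n^{-2}).
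\]
Clearly $\FW(\Sigma)\ge F_{n-1}(\ell)$ and $\FW(\Sigma_\rho)\le F_{n-1}(a)+q$. Differentiate with respect to each of the $n-1$ loadings in turn, using \eqref{der} with $(n-2,x)$ in place of $(n,a)$. This gives
\[
-F_{n-1}'(x)=(n-1)\frac{\phi(c)}{\sigma_x}\,E\,\phi\Big(\frac{\sigma_xc-M_{n-2}}x\Big).
\]
By \eqref{M}, with probability tending to one, the argument of the last $\phi$ is $w+O(m^{-1/2})$ for all $x\in[\ell,a]$. Also $w=O(\sqrt{\log m})$ and $\phi(c)\ge cq$. Integrating over $[\ell,a]$, we obtain
\[
\FW(\Sigma)-\FW(\Sigma_\rho)\ge q\Big[(1-o(1))(1-a)\frac cb\,\phi(w)-1\Big].
\]
In the present range $c\sim m/b$, and $\phi(w)$ is smallest at $c=c_n(-\eps)$. By \eqref{balance} the bracket is at least $e^{\eps/2}-1-o(1)>0$. This proves part (b), and with it the theorem. \qed

\section{Conclusion}

Above the threshold, every upper bound on the equicorrelated FWER holds for all matrices with the same average correlation. Below it, the loss can be severe. Suppose that $c$ is chosen to make $\FW(\Sigma_\rho)$ equal to a fixed $\alpha\in(0,1)$. Then $c=bm+O(1)$, and $\FW(\Sigma^{(0)})\to1$. The next theorem shows how large a correction to Bonferroni's procedure the average correlation does justify.

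\begin{theorem}\label{size}
Fix $\rho\in(0,1)$. Let $\bP(c)=\alpha/n$, where $\alpha=\alpha(n)\in(0,1)$ and
\[
\frac{\log(1/\alpha)}{\log(n/\alpha)}\to\theta\in[0,1].
\]
Put $h=(1-\sqrt\rho)/(1-\sqrt\theta)$ if $\theta<\rho$, and $h=1$ otherwise. Then, as $n\to\infty$,
\[
\max_{\Sigma\in\Cn}\FW(\Sigma)\sim1-e^{-\alpha h}.
\]
\end{theorem}

\begin{proof}
We have $c^2\sim2\log(n/\alpha)$ and $m^2/c^2\to1-\theta$. As $1-e^{-\alpha h}$ is of exact order $\alpha$, errors of size $o(\alpha)$ do not matter.

\emph{Upper bound.} Lemma \ref{tilt} with $v=0$, together with Lemma \ref{J}, shows that for every index set $I$,
\begin{equation}\label{I}
P\big(\max_{i\in I}X_i>c\big)\le1-e^{-|I|J(c)}=1-e^{-|I|q(1+o(1))}.
\end{equation}
This suffices if $\theta\ge\rho$. Otherwise fix $\sqrt\theta<\ell'<\ell<a$. Let $I=\{i:\lambda_i\le\ell\}$, with the loadings of Section \ref{factor}. Since $\sum(1-\lambda_i)=n(1-a)$, we have $|I|\le n(1-a)/(1-\ell)$. For $i\notin I$, write $Z=\lambda_iX_i+\sigma_{\lambda_i}\xi$. This gives $P(Z\le\ell'c\mid X_i>c)\le\bP((\ell-\ell')c)$, and so
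\[
P\big(\max_{i\notin I}X_i>c\big)\le\bP(\ell'c)+\alpha\,\bP((\ell-\ell')c)=o(\alpha).
\]
The last step uses $\bP(\ell'c)=(\alpha/n)^{\ell'^2+o(1)}$ and $\alpha=(\alpha/n)^{\theta+o(1)}$. Add \eqref{I} and let $\ell\downarrow\sqrt\theta$.

\emph{Lower bound.} If $\theta=0$, use $\Sigma^{(0)}$. If $\theta>0$, then $\alpha\to0$. Fix $0\le\ell<\min(\sqrt\theta,a)$ and consider $n_\ell$ equicorrelated statistics with correlation $\ell^2$. Given that one of them exceeds $c$, their common factor is $\ell c+O_P(1)$. The largest of the others is then $c\,(\ell^2+\sigma_\ell\sqrt{1-\theta}+o_P(1))$. Since $\sqrt{1-\theta}<\sigma_\ell$, this is below $c$ with probability tending to one. Hence
\[
F_{n_\ell}(\ell)\ge(1-o(1))\,n_\ell q\sim\alpha\,\frac{1-a}{1-\ell}.
\]
Now apply \eqref{ex} and let $\ell\uparrow\min(\sqrt\theta,a)$.
\end{proof}

For fixed $\alpha$ the worst FWER tends to $1-e^{-\alpha(1-\sqrt\rho)}$, which is less than $\alpha(1-\rho)$. So the asymptotic bound of \cite{DB} needs only the average correlation, whereas its improvement to zero does not extend to $\Cn$. When $\alpha$ decreases with $n$, the bound $\alpha(1-\rho)$ eventually holds throughout $\Cn$ if $\sqrt\theta<\sqrt\rho/(1+\sqrt\rho)$. It eventually fails if this strict inequality is reversed.

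\section{Appendix}

\begin{lemma}\label{J}
For all real $s$ and all $t>0$,
\[
s+u(s)\ge\frac1{C(1+|s|)},\qquad |J'(t)|\le \frac Ct,\qquad 0\le J''(t)\le\frac C{t^2}.
\]
Moreover $J^{(j)}(t)-\bP^{(j)}(t)=O(t^j\phi(t)^2)$ as $t\to\infty$, for $j=0,1,2$.
\end{lemma}

\begin{proof}
Let $u=u(s)$ and $t=s+u$. Then $u'=-tu$, and $1-tu=\mathrm{Var}(\xi\mid\xi\le s)>0$. Hence
\[
J'(t)=-u,\qquad J''(t)=\frac{tu}{1-tu}.
\]
As $s\to-\infty$, the expansion of Mills' ratio gives $t=|s|^{-1}-2|s|^{-3}+O(|s|^{-5})$, and so $1-tu\sim s^{-2}\sim t^2$. As $s\to\infty$, we have $tu\to0$ and
\[
u=\frac{\phi(t)e^{u(s+t)/2}}{\Phi(s)}=\phi(t)+O(t\phi(t)^2).
\]
This proves the last assertion for $j=1,2$, and integration from $t$ to $\infty$ gives $j=0$. The three global bounds follow from the two expansions and continuity.
\end{proof}

\begin{lemma}\label{psi}
Let $c_n(\eps)\le c\le Km$, and let $\eta$ satisfy \eqref{eta}. Put $\mu_\lambda=c(1-a\lambda)/b$, and define $\lambda_*$ by $\mu_{\lambda_*}=m+2$. For large $n$ we have $\lambda_*>a$, and the following hold.
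\begin{enumerate}
\item[(i)] $\psi''\ge A_n\psi'$ on $[0,\min(\lambda_*,a+\eta)]$, where $A_n=(b/a)^2(am/4-1)\to\infty$.
\item[(ii)] $(1-a)\psi'(a)\le e^{-\eps/2}+o(1)$.
\item[(iii)] $nq=o(\psi(a))$ and $\psi(a)=o(\psi'(a))$. In particular $\psi(a)=o(1)$.
\item[(iv)] If $\lambda_*<a+\eta/2$, then $\psi(\lambda_*)\ge p_0$ and $\psi(a+\eta)=1-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\mu_\lambda$ is decreasing, and $\mu_a-m=aw\to\infty$. So $\lambda_*>a$.

(i) Direct differentiation gives
\[
\partial_\lambda\log\phi_2(c,T;\lambda)=\frac\lambda{\sigma_\lambda^2}+\frac{(c-\lambda T)(T-\lambda c)}{\sigma_\lambda^4}.
\]
Substituting $T=(c-bM)/a$ in \eqref{der}, we get
\begin{equation}\label{ratio}
\frac{\psi''(\lambda)}{\psi'(\lambda)}=\frac\lambda{\sigma_\lambda^2}+\frac{b^2}{a^2\sigma_\lambda^4}\,E_\lambda\Big[\Big(\lambda M+\frac{c(a-\lambda)}b\Big)(\mu_\lambda-M)\Big].
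\end{equation}
Under $E_\lambda$, the density of $M$ is proportional to
\[
e^{L(x)}=\phi(x)\Phi(x)^{n-1}e^{-\tau(x-\mu_\lambda)^2/2},\qquad \tau=\frac{b^2}{a^2\sigma_\lambda^2}\le\frac4{a^2}.
\]
We have $L'(x)=-x+(n-1)u(x)+\tau(\mu_\lambda-x)$ and $L''\le-1$. Since $(n-1)u(m/2)$ is of order $n^{3/4}$, we have $L'(m/2)>0$. Since $\mu_\lambda-2\ge m$ and $nu(m)\le1$, we have $L'(\mu_\lambda-2)\le-m+1+2\tau<0$. So the mode $x_0$ lies in $[m/2,\mu_\lambda-2]$. Integration by parts gives
\[
1=E_\lambda[-(M-x_0)L'(M)]\ge E_\lambda(M-x_0)^2 .
\]
Thus $M$ has variance at most $1$ under $E_\lambda$, and its mean $\bar m$ lies in $[m/2-1,\mu_\lambda-1]$.

Next, $\lambda\bar m+c(a-\lambda)/b\ge am/4$. For $\lambda\le a$ this follows from $c/b\ge m$. For $\lambda>a$ it follows from $c\eta/b\le am/8$. The expectation in \eqref{ratio} is therefore at least $am/4-1$, which proves (i).

(ii) By \eqref{der}, \eqref{M} and $\phi(c)\sim cq$,
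\[
\psi'(a)\le(1+o(1))\,\frac cb\,\Big[\phi\big(w-m^{-1/2}/a\big)+e^{-\sqrt m}\Big].
\]
If $w>\log m$, this is $o(1)$ because $c\le Km$. If $w\le\log m$, then $c\sim m/b$ and $\phi(w-m^{-1/2}/a)\sim\phi(w)$. As $\phi(w)$ is largest at $c=c_n(\eps)$, the claim follows from \eqref{balance}.

(iii) Write $Z=\lambda X_0+\sigma_\lambda\xi$, with $\xi$ independent of $X_0$. For $\lambda=a$, this shows that $P(Z\ge ac\mid X_0>c)\ge1/2$. Since $n\bP(bc)\le1$, it follows that
\[
\psi(a)\ge\tfrac12P(M>bc)\ge\tfrac14n\bP(bc).
\]
As $\bP(bc)/q\to\infty$, we get $nq=o(\psi(a))$. Next, $\psi(0)=\FW(\Sigma_\rho)\le nq$, and (i) gives $\psi(a)-\psi(0)\le\psi'(a)/A_n$. So $\psi(a)=o(\psi'(a))$, and this is $o(1)$ by (ii).

(iv) The same representation of $Z$ gives $\psi(\lambda)\ge P(M+a\sigma_\lambda\xi/b>\mu_\lambda)$. At $\lambda=\lambda_*$ this is at least $P(M>m-1)\bP(6/a)\ge p_0$. At $\lambda=a+\eta$ we have $\mu_\lambda\le m+2-ac\eta/(2b)$, so the probability tends to one.
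\end{proof}

\begin{lemma}\label{far}
There is a constant $K=K(\rho)$ such that, for all $n\ge3$ and $c\ge Km$, we have $\FW(\Sigma)<\FW(\Sigma_\rho)$ for every $\Sigma\in\Cn$ other than $\Sigma_\rho$.
\end{lemma}

\begin{proof}
Let $N$ be the number of rejections. Put $\omega(N)=\binom{N-1}2$ for $N\ge1$, and $\omega(0)=0$. Then $0\le\omega(N)\le\binom N3$ and $I(N\ge1)=N-\binom N2+\omega(N)$. Hence
\begin{equation}\label{bonf}
\FW(\Sigma)=nq-\sum_{i<j}g(\rho_{ij})+U(\Sigma),\qquad U(\Sigma)=E\,\omega(N)\ge0 .
\end{equation}
Since $3/(2+4\rho)>1/(1+\rho)$, we can fix $r\in(\rho,1)$ and $p>1$ with
\[
\kappa:=\frac3{p(2+4r)}>\frac1{1+\rho}.
\]
Note that $c\ge K$ and $n\le e^{c^2/(2K^2)}$. So for any given $\delta>0$, a large $K$ makes $e^{\delta c^2}$ exceed any given multiple of a given power of $n$.

We have $g'(x)=e^{-c^2/(1+x)}/(2\pi\sqrt{1-x^2})$. Thus $\log g(x)\sim-c^2/(1+x)$ as $c\to\infty$, for fixed $x\in(0,1)$. If some $\rho_{ij}\ge r$ with $i\neq j$, then for large $K$,
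\[
\FW(\Sigma)\le nq-g(r)<nq-n^2g(\rho)\le\FW(\Sigma_\rho).
\]

So assume that all off-diagonal entries are below $r$, and put $d=\max_{i<j}|\rho_{ij}-\rho|>0$. For $c\ge2$,
\[
\frac{g''(x)}{g'(x)}=\frac{c^2}{(1+x)^2}+\frac{x}{1-x^2}\ge1\qquad(-1<x<1).
\]
By \eqref{conv} and $\sum_{i<j}(\rho_{ij}-\rho)=0$,
\[
\sum_{i<j}[g(\rho_{ij})-g(\rho)]\ge\frac{d^2}{8\pi}\,e^{-c^2/(1+\rho)}.
\]
In view of \eqref{bonf}, it is now enough to prove that
\begin{equation}\label{U}
U(\Sigma)-U(\Sigma_\rho)\le Cn^9d^2e^{-\kappa c^2}.
\end{equation}

Let $\Sigma(t)=\Sigma_\rho+t(\Sigma-\Sigma_\rho)$ for $0\le t\le1$. Under $\Sigma(t)$, a sum of three coordinates has variance at most $3+6r$. Hence
\[
P(N\ge3)\le E\binom N3\le n^3e^{-p\kappa c^2}.
\]
This already gives \eqref{U} if $d\ge b^2/(2n)$.

Suppose that $d<b^2/(2n)$. The operator norm of $\Sigma-\Sigma_\rho$ is at most $nd$, so all eigenvalues of $\Sigma(t)$ are at least $b^2/2$. Differentiating the $N_n(0,\Sigma(t))$ density $f_t$ twice gives
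\[
|\partial_t^2f_t(x)|\le C(nd)^2(n+|x|^2)^2f_t(x).
\]
Since $\omega(N)\le n^2I(N\ge3)$, H\"older's inequality yields
\[
\Big|\frac{d^2}{dt^2}U(\Sigma(t))\Big|\le Cn^6d^2\,P(N\ge3)^{1/p}\le Cn^9d^2e^{-\kappa c^2}.
\]
By symmetry, the partial derivatives $\partial U/\partial\rho_{ij}$ are all equal at $\Sigma_\rho$. So the first derivative of $U(\Sigma(t))$ vanishes at $t=0$, and \eqref{U} follows from Taylor's theorem.
\end{proof}

\section{Numerical results}

Our proof does not give a practical value of $n_0$, and $c_n(0)$ should not be used as a formula for moderate $n$. The failure of the equicorrelated bound can nevertheless be seen at $n=10000$ with Bonferroni's cut-off for $\alpha=0.05$. Table \ref{tab} compares the simulated values reported in \cite{DB} with the exact lower bound $1-(1-\alpha/n)^k$ for the matrix $\Sigma^{(0)}$ of Section \ref{examples}. The lower bound is the larger of the two for $\rho=0.5$, $0.7$ and $0.9$. At $\rho=0.9$ it is more than five times as large.

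\begin{table}[h]
\centering
\begin{tabular}{|l|ccccc|}
\hline
$\rho$ & 0.1 & 0.3 & 0.5 & 0.7 & 0.9\\
\hline
$\FW(\Sigma_\rho)$, simulated in \cite{DB} & 0.04367 & 0.02523 & 0.01156 & 0.00363 & 0.00046\\
Lower bound on $\FW(\Sigma^{(0)})$ & 0.0336 & 0.0223 & 0.0145 & 0.0081 & 0.0025\\
$\alpha(1-\rho)$ & 0.045 & 0.035 & 0.025 & 0.015 & 0.005\\
\hline
\end{tabular}
\caption{Two matrices with the same average correlation.}\label{tab}
\end{table}

\end{document}
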